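\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title[Variance Bounds for Exact Subsampling MCMC]{Variance Bounds, the Central Limit Theorem and Optimal Tuning for Block-Poisson Subsampling MCMC}
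\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The signed block pseudo-marginal algorithm with the block-Poisson estimator computes posterior expectations from data subsamples. Its central limit theorem assumes that the asymptotic variance is finite, and its tuning rules are derived for an idealized chain. We prove non-asymptotic upper and lower bounds on the asymptotic variance of the actual algorithm. The upper bound compares it with full-data Metropolis-Hastings, function by function, and allows negative estimates and noise that depends on the parameter. For smooth strongly log-concave posteriors, the bounds identify linear growth of the control variate residuals as the threshold for the central limit theorem. In particular, the theorem fails under every tuning for logistic regression with a Gaussian prior and second order Taylor control variates, and truncating the control variates restores it. For bounded smooth residuals the bounds match, and give the optimal computational time up to a factor that is independent of the dimension.
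\\
\noindent\textsc{Keywords}: Asymptotic variance, Control variates, Data subsampling, Dirichlet form, Poisson estimator, Pseudo-marginal MCMC.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Each iteration of the Metropolis-Hastings (MH) algorithm evaluates the likelihood, which is expensive for large datasets. Pseudo-marginal MH (PMMH) replaces the likelihood by an unbiased estimate \citep{AR09}, and the estimate may be computed from a subsample. Whether this saves any work depends on how much the noise inflates the variance of the resulting averages.

\citet{Q21} introduce the block-Poisson estimator for this purpose. It is a product over $G$ independent blocks, one of which is refreshed in each iteration. The estimate can be negative, so the chain uses its absolute value and the output is weighted by the signs, as in \citet{Lyne15}. The convergence theorem for this \emph{signed block PMMH} algorithm is their Theorem~S1. It gives convergence in total variation, a law of large numbers, and a central limit theorem (CLT) under the hypothesis that the asymptotic variance is finite. The theorem neither bounds this variance nor says when it is finite. The tuning guidelines are therefore derived for a different chain, with a perfect proposal and Gaussian log-likelihood noise whose distribution is free of the parameter.

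Our article replaces the hypothesis by bounds for the algorithm itself. There are three main results.

First, Theorem~\ref{thm:upper} bounds the asymptotic variance by that of the full-data chain, for any target and proposal. The total noise level $s$ of the estimator enters only through $s/G$, whereas the known bounds for unblocked PMMH grow like $e^{s}$. The cost of blocking is a term proportional to $G$ times the largest eigenvalue of the second moment operator of the noise increments. Theorem~\ref{thm:lower} gives lower bounds which exhibit both effects.

Second, Theorem~\ref{thm:clt} gives conditions on the model under which the CLT holds, and conditions under which it fails. The logistic regression used by \citet{Q21} in their first experiment is of the second kind. Whatever the tuning and the proposal, posterior second moments are estimated with infinite asymptotic variance, and so are posterior means unless the data satisfy an explicit equation. A truncation of the control variates removes the problem.

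Third, Theorem~\ref{thm:tuning} solves the tuning problem up to constants when the residuals are bounded and smooth. Let $p$ be the dimension, $\gamma$ the variance of the log-likelihood estimator based on one observation, and $\gamma_1$ the variance of its directional derivatives. The optimal computational time with a random walk proposal is of order
\[
p\sqrt{\gamma}+\sqrt{p\gamma\gamma_1}.
\]
It is attained with batches of size one and a number of blocks that grows with the noise level. Adding cheap updates that leave the parameter fixed reduces the time to order $p\sqrt\gamma+p\gamma_1$.

Section~\ref{sec:previous} discusses earlier work. Section~\ref{sec:estimator} recalls the estimator and computes the measure that the chain targets. Section~\ref{sec:algorithm} states the bounds and their consequences, Section~\ref{sec:application} treats logistic regression, and Section~\ref{sec:conclusions} concludes. The proofs are collected in a supplement after the references, whose sections and lemmas carry the prefix~S.

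\section{Previous research}\label{sec:previous}

Most quantitative theory for PMMH concerns a non-negative estimator that is drawn afresh in each iteration. \citet{AV15} and \citet{ALPW22} obtain convergence rates, \citet{Pitt12} and \citet{Doucet15} study the inefficiency, and \citet{DL18} give conditions for a finite asymptotic variance. The closest result to Theorem~\ref{thm:upper} is in \citet{Sherlock24}, who uses the same variational formula as we do. His explicit upper bounds, including an extension to correlated proposals, treat a non-negative scalar noise whose law does not depend on the parameter. For the uncorrelated algorithm with log-normal noise of variance $s$, his bound is of order $e^s$. He also proves a lower bound in terms of the second moment of the noise, which is a one-block precursor of Theorem~\ref{thm:lower}.

Correlated estimates are proposed by \citet{DDP18}, and blocking by \citet{Tran16}. For random effects models in fixed dimension, \citet{DDP18} prove a weak limit for the chain and argue that the slow motion of the auxiliary variables limits the gain from correlation. The term $G\gamma_1$ in Theorem~\ref{thm:tuning} comes from the same mechanism. \citet{Yang25} apply the signed block algorithm to doubly intractable models, again with heuristic tuning. We are not aware of an earlier bound on the asymptotic variance of the signed block algorithm in terms of the full-data chain.

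Other exact subsampling algorithms use computable bounds on the individual log-likelihood terms \citep{Cornish19,Zhang20,Prado24}, which the block-Poisson estimator does not need. \citet{Cornish19} observe that their algorithm can lose geometric ergodicity in the tails, and repair it by reverting to the full data. We borrow this remedy in Section~\ref{sec:application}. Updating the auxiliary variables at a fixed parameter is also an existing idea \citep{MG16,Dang19}.

The proof of the upper bound is a comparison of Dirichlet forms in the tradition of \citet{DSC93}. It uses the Fock space representation of Poisson functionals \citep{LP18}.

\section{The block-Poisson estimator}\label{sec:estimator}

\subsection{The estimator}
Let $\pi$ be the posterior of $\theta\in\Theta\subset\mathbb R^p$, and let $L=\exp(\ell)$ be the likelihood, where $\ell=\sum_{k=1}^n\ell_k$. Given control variates $q_k$, the residuals are $d_k=\ell_k-q_k$, and we put $q=\sum_kq_k$ and $d=\sum_kd_k$.

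A \emph{batch} is an element $\omega=(k_1,\dots,k_m)$ of $\Omega=\{1,\dots,n\}^m$. Let $\mu$ be the uniform distribution on $\Omega$. We write $\mu[f]$ for the mean of $f$, and $\mu[f;I]$ for $\mu[f1_I]$. For a positive integer $\lambda$ and a soft lower bound $a\in\mathbb R$, which may depend on $\theta$, define
\[
A_\theta(\omega)\coloneqq\frac{1}{\lambda}\Big(\frac nm\sum_{j=1}^md_{k_j}(\theta)-a\Big).
\]
Let $G$ divide $\lambda$ and put $t=\lambda/G$. A \emph{block} is a list of $\mathrm{Pois}(t)$ many independent batches drawn from $\mu$. Let $U=(U_1,\dots,U_G)$ consist of independent blocks, with joint law $p_U$, and let $U^i$ be $U$ with $U_i$ replaced by an independent block $U_i^*$. The symbol $\E$ without a subscript is the expectation over these blocks. For $f:\Omega\to\mathbb R$ and a block $u_i$, put
\[
\Phi_f(u_i)\coloneqq e^{-t\mu[f-1]}\prod_{\omega\in u_i}f(\omega).
\]

\begin{definition}[\citealp{Q21}]
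The block-Poisson estimator is
\[
\wh L_B(\theta,u)\coloneqq e^{q(\theta)+a+\lambda}\prod_{i=1}^G\prod_{\omega\in u_i}A_\theta(\omega)=L(\theta)W(\theta,u),\qquad W(\theta,u)\coloneqq\prod_{i=1}^G\Phi_{A_\theta}(u_i).
\]
\end{definition}

\subsection{The absolute measure and its properties}
Let $S$ be the sign of $W$, and define
\[
\ov\pi(d\theta,du)\coloneqq Z^{-1}|W(\theta,u)|\,\pi(d\theta)p_U(du),\qquad \kappa(\theta)\coloneqq\lambda\mu[\max(-A_\theta,0)],
\]
where $Z$ is the normalizing constant. We also write $\ov\pi$ for the marginal law of $\theta$. Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$. The following identities are standard Poisson calculations.

\begin{lemma}\label{lem:poisson}\leavevmode
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\E[\Phi_f]=1$. If $w\ge0$ and $f,f'$ vanish wherever $w$ does, then
\[
\E[\Phi_f\Phi_{f'}/\Phi_w]=\exp\big(t\mu[(f-w)(f'-w)/w]\big).
\]
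\item $|\Phi_{A_\theta}|=e^{2\kappa(\theta)/G}\Phi_{|A_\theta|}$ and $Z=\E_\pi[e^{2\kappa}]$.
\item If $Z<\infty$, then $\ov\pi(d\theta)=Z^{-1}e^{2\kappa(\theta)}\pi(d\theta)$ and $\E_{\ov\pi}[S]=1/Z$. Under $\ov\pi$ and given $\theta$, the blocks are independent Poisson processes with intensity $t|A_\theta|\mu$.
\end{enumerate}
\end{lemma}

\section{The signed block PMMH algorithm}\label{sec:algorithm}

\subsection{The algorithm and its asymptotic variance}\label{sec:variance}
Suppose that $Z<\infty$. From the state $(\theta,u)$, the algorithm proposes $\theta'\sim q_\Theta(\theta;\cdot)$ together with a fresh value for one uniformly chosen block, and applies the MH rule for $\ov\pi$. After $N$ iterations it returns
\[
\wh\E_\pi[\psi]=\frac{\sum_{i=1}^N\psi(\theta^{(i)})S^{(i)}}{\sum_{i=1}^NS^{(i)}}.
\]
Let $\psi\in L^2(\ov\pi)$ be a function of $\theta$ and put $\psi_0=\psi-\E_\pi[\psi]$. For the stationary chain, define
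\[
\sigma^2(\psi)\coloneqq Z^2\lim_{N\to\infty}\frac1N\V\Big[\sum_{i=1}^N\psi_0(\theta^{(i)})S^{(i)}\Big],\qquad
\Sigma(\psi)\coloneqq\sigma^2(\psi)+Z^2\E_{\ov\pi}[\psi_0^2].
\]
The limit exists in $[0,\infty]$ by reversibility. The quantity $\sigma^2(\psi)$ is the variance in Theorem~S1 of \citet{Q21}, provided that their formula is applied to the centred function $\psi_0$ and that the probability of a positive sign is computed under $\ov\pi$.

We use two known facts about a stationary, reversible, irreducible and aperiodic chain and a centred square integrable function. If the asymptotic variance is finite, then the partial sums divided by $\sqrt N$ converge to a normal law with that variance \citep{KV86}. If it is infinite, then they are not tight \citep{BRZ26}. The average sign converges to $1/Z$. Hence, whenever the stationary chain is irreducible and aperiodic,
\begin{equation}\label{eq:clt}
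\sqrt N\big(\wh\E_\pi[\psi]-\E_\pi[\psi]\big)\quad
\begin{cases}\text{converges in law to }\mathrm N(0,\sigma^2(\psi))&\text{if }\Sigma(\psi)<\infty,\\ \text{is not tight}&\text{if }\Sigma(\psi)=\infty.\end{cases}
\end{equation}
Our bounds on $\Sigma(\psi)$ do not use these facts.

Let $K(\theta;d\theta')$ be $q_\Theta(\theta;d\theta')$ multiplied by the acceptance probability of the full-data MH chain for $\pi$. For a symmetric set $\cM\subset\{(\theta,\theta'):\theta\ne\theta'\}$ of moves, put
\[
\cE_\cM(\phi)\coloneqq\frac12\iint_\cM\pi(d\theta)K(\theta;d\theta')\{\phi(\theta)-\phi(\theta')\}^2,\qquad
\Sigma_\cM(\psi)\coloneqq2\sup_{\phi\text{ bounded}}\frac{\E_\pi[\psi_0\phi]^2}{\cE_\cM(\phi)}.
\]
Then $\Sigma_\cM(\psi)-\V_\pi[\psi]$ is the asymptotic variance of the full-data chain that rejects all moves outside $\cM$. We write $\cE_\MH$ and $\Sigma_\MH$ when $\cM$ contains every move. The set $\cM$ only appears in the analysis, where it lets us disregard moves such as unusually long steps.

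\subsection{Bounds on the asymptotic variance}
Write $\cM_\theta=\{\theta':(\theta,\theta')\in\cM\}$.

\begin{assumption}\label{ass:main}
There are constants $s,h,\beta,\eta,\ov\alpha\ge0$ and $c>0$, and measurable sets $\cN_\theta\subset\Theta$, such that the following hold whenever $\cM_\theta$ is non-empty.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For all $\vartheta\in\{\theta\}\cup\cM_\theta\cup\cN_\theta$,
\[
\lambda\mu[(A_\vartheta-1)^2]\le s,\quad\lambda\mu[(A_\vartheta-A_\theta)^2]\le h,\quad
\lambda\mu\big[(A_\vartheta-1)^2;|A_\vartheta-1|>\tfrac12\big]\le\beta.
\]
\item $K(\theta;\cM_\theta)\le\ov\alpha$ and, for all $y:\Omega\to\mathbb R$,
\[
\lambda\int_{\cM_\theta}K(\theta;d\theta')\,\mu[(A_{\theta'}-A_\theta)y]^2\le\eta\,\mu[y^2].
\]
\item $K(\theta;\cN_\theta)\ge c$, and $\lambda\mu\big[A_\theta^2/|A_\vartheta|;|A_\vartheta|<\tfrac12\big]\le2\beta$ for all $\vartheta\in\cN_\theta$.
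\end{enumerate}
\end{assumption}

The constant $s$ is the total noise level, since $\log\E[W^2]=\lambda\mu[(A_\theta-1)^2]$. This equals $\gamma/(m\lambda)$ in the setting $a=d-\lambda$ of \citet{Q21}. The constant $h$ measures the change in the noise over one move. The constant $\beta$ is a Lindeberg term, and it also controls the negative factors.

Part~(ii) always holds with $\eta=\ov\alpha h$. However, $\ov\alpha h$ bounds the trace of an operator, while $\eta$ need only bound its largest eigenvalue. This saves a factor $p$ for a random walk in Section~\ref{sec:tuning}.

Part~(iii) provides moves along which a block can be refreshed without the retained factors coming too close to zero. It holds with $\cN_\theta=\{\theta\}$ if $\theta'=\theta$ is proposed with probability at least $c$. Its second condition is vacuous if $|A_\vartheta|\ge1/2$. The proof of Theorem~\ref{thm:clt} verifies it for a Gaussian random walk and factors that may change sign.

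\begin{thm}\label{thm:upper}
Suppose that $Z<\infty$ and that Assumption~\ref{ass:main} holds. There is an absolute constant $C$ such that, for all $\psi\in L^2(\ov\pi)$,
\begin{equation}\label{eq:upper}
\Sigma(\psi)\le ZR\,\Sigma_\cM(\psi),\qquad
R\coloneqq\bigg(1+Ce^{C\xi}\sqrt{\xi+\frac{G(\eta+\ov\alpha\beta)}{c}}\bigg)^{2},\qquad\xi\coloneqq\frac sG+h+\beta.
\end{equation}
If the last bound in Assumption~\ref{ass:main}(i) holds for every $\vartheta\in\Theta$, then $Z\le e^{2\beta}$ and, for all $\psi\in L^2(\pi)$,
\[
e^{-2\beta}\,\Sigma_\MH(\psi)\le\Sigma(\psi)\le e^{2\beta}R\,\Sigma_\cM(\psi).
\]
\end{thm}

The theorem needs no spectral gap, and the dimension does not appear in it. Suppose, for example, that $\cM$ contains every move and that $\xi$ and $G(\eta+\beta)/c$ tend to zero. Then $\Sigma(\psi)/\Sigma_\MH(\psi)\to1$ uniformly over the functions with $0<\Sigma_\MH(\psi)<\infty$, even if $s\to\infty$.

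The lower bounds do not require Assumption~\ref{ass:main}. The first penalizes too few blocks, and the case $j=1$ of the second penalizes too many.

\begin{thm}\label{thm:lower}
Suppose that $Z<\infty$ and $\psi\in L^2(\ov\pi)$. The following hold for every proposal $q_\Theta$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item With $H\coloneqq\inf_\theta\lambda\mu[(\sqrt{|A_\theta|}-1)^2]$,
\[
\Sigma(\psi)\ge\frac{4\,\V_\pi[\psi]^2\,e^{H/G}}{\iint\ov\pi(d\theta)q_\Theta(\theta;d\theta')\{\psi(\theta)-\psi(\theta')\}^2}.
\]
\item If $j$ is a positive integer, $\mu[y^2]=1$, and $\theta\mapsto\mu[|A_\theta|]$ is in $L^{2j}(\ov\pi)$, then
\[
\Sigma(\psi)\ge G^2\,\frac{(\lambda/G)^j}{j!}\,\Cov_\pi\big(\psi(\theta),\,\mu[y(A_\theta-1)]^j\big)^2.
\]
\end{enumerate}
\end{thm}

\subsection{The central limit theorem}
Together with \eqref{eq:clt}, the bounds turn the hypothesis of a finite variance into conditions on the residuals. Put $\underline A(\theta)=\min_\omega|A_\theta(\omega)|$.

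\begin{thm}\label{thm:clt}
Fix any $m$, $\lambda$, $G$ and any constant $a$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Suppose that $-\log\pi\in C^2(\mathbb R^p)$ has Hessian eigenvalues in a compact subset of $(0,\infty)$, and that $q_\Theta$ is a non-degenerate Gaussian random walk. Suppose that each $d_k$ is locally bounded, with $d_k(\theta)=o(|\theta|)$ as $|\theta|\to\infty$. Suppose also that $\underline A>0$ almost everywhere and $\liminf_{|\theta|\to\infty}\underline A(\theta)>0$. Then $Z<\infty$, and the CLT in \eqref{eq:clt} holds for every $\psi\in L^{2+\delta}(\pi)$, $\delta>0$.
\item Suppose that $Z<\infty$, that the residuals have finite moments of all orders under $\ov\pi$, and that for some $k$
\[
\E_\pi[\exp(\epsilon d_k^2)]=\infty\quad\text{for all }\epsilon>0.
\]
Let $\psi\in L^2(\ov\pi)$ satisfy $\E_\pi[\psi_0\mid d_k]\ge\delta$ on $\{|d_k|>r\}$, for some $r,\delta>0$. Then $\Sigma(\psi)=\infty$ for every proposal $q_\Theta$.
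\end{enumerate}
\end{thm}

Part~(ii) applies to the indicator of $\{|d_k|>r\}$ for large $r$. Under its moment assumption, the CLT can therefore hold for all bounded functions only if every residual is sub-Gaussian under the posterior. The posteriors in part~(i) have density at least $e^{-C(1+|\theta|^2)}$ for some $C$, so $d_k$ is not sub-Gaussian if $|d_k(\theta)|/|\theta|\to\infty$ in an open cone. In this sense linear growth is the threshold.

\subsection{Tuning the algorithm}\label{sec:tuning}
As in \citet{Q21}, we charge $m\lambda$ for an iteration and define the computational time
\[
\CT(\psi)\coloneqq m\lambda\,\sigma^2(\psi)/\V_\pi[\psi].
\]
Take $a=d_0(\theta)-\lambda$, where $d_0$ is a fixed approximation of $d$, for example a constant. Put $\varepsilon_k=nd_k-d_0$, so that $A_\theta(\omega)=1+(m\lambda)^{-1}\sum_j\varepsilon_{k_j}(\theta)$. We write $\ave$ for the average over $k=1,\dots,n$, and $\triangle$ for the Laplacian.

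\begin{assumption}\label{ass:tuning}
The functions $\log\pi$ and $\varepsilon_k$ are in $C^2(\mathbb R^p)$. There are $C_0\ge1$, $\gamma\ge1$ and $0\le\gamma_1\le\gamma/p$ such that, for all $\theta$,
\begin{enumerate}[label=\emph{(\roman*)}]
\item $I\preceq-\nabla^2\log\pi\preceq C_0I$;
\item $|\varepsilon_k|\le C_0\sqrt\gamma$, $\ \ave\nabla\varepsilon_k\nabla\varepsilon_k^\top\preceq\gamma_1I$, and $\ave(\triangle\varepsilon_k)^2\le C_0p\gamma_1$;
\item $\ave\varepsilon_k=0$, $\ \ave\varepsilon_k^2\ge\gamma$, and $\ave\Cov_\pi(\theta_1,\varepsilon_k)^2\ge\gamma_1/C_0$.
\end{enumerate}
\end{assumption}

Part~(iii) is used only for the lower bound. It gives $a$ the variance minimizing value $d-\lambda$ of \citet{Q21}, and says that $\gamma$ and $\gamma_1$ are not overstated. The assumption can be met with $C_0=3$ for all admissible $(p,\gamma,\gamma_1)$. To see this, let $\pi$ be standard normal, index the observations by $k=(j,\zeta,\zeta')\in\{1,\dots,p\}\times\{-1,1\}^2$, and take $\varepsilon_k=\zeta\sqrt\gamma+\zeta'\sqrt{p\gamma_1}\sin\theta_j$.

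\begin{thm}\label{thm:tuning}
Suppose that Assumption~\ref{ass:tuning}(i)--(ii) holds, and let $q_\Theta(\theta;\cdot)=\mathrm N(\theta,I/p)$. The implied constants below depend only on $C_0$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item There is a tuning with $m=1$, $\lambda\asymp\sqrt{\gamma(1+\gamma_1/p)}$ and $G\asymp\lceil\gamma/\lambda\rceil$ for which
\[
\CT(\psi)\lesssim p\sqrt\gamma+\sqrt{p\gamma\gamma_1}\qquad\text{for all }\psi\in L^2(\pi).
\]
\item If Assumption~\ref{ass:tuning}(iii) also holds, then every tuning $(m,\lambda,G)$ satisfies
\[
\CT(\theta_1)\gtrsim pm\lambda+\frac{p\gamma}{G}+G\gamma_1\ge p\sqrt\gamma+\sqrt{p\gamma\gamma_1}.
\]
\item Modify the proposal so that $\theta'=\theta$ with probability $G/(G+1)$. Such an iteration evaluates only the new block, so replace the cost $m\lambda$ in $\CT$ by the average cost $2m\lambda/(G+1)$. There is a tuning with $m=1$, $\lambda\asymp\sqrt\gamma+\gamma_1$ and $G\asymp\lceil\gamma/\lambda\rceil$ for which
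\[
\CT(\psi)\lesssim p\sqrt\gamma+p\gamma_1\qquad\text{for all }\psi\in L^2(\pi).
\]
\end{enumerate}
\end{thm}

\citet{Q21} conjecture that $m=1$ minimizes their idealized criterion when the batch means are normal, and find numerically that the best $\lambda$ grows like $\gamma^{0.49}$. Parts~(i) and~(ii) give rigorous counterparts for the actual chain: $m=1$ is optimal up to a constant, and so is $\lambda\asymp\sqrt\gamma$ when $\gamma_1\lesssim p$. However, $G$ must then grow as well. With a fixed value such as $G=100$, the computational time is at least linear in $\gamma$. Part~(iii) improves on every tuning of the unmodified algorithm by an unbounded factor when $p\ll\gamma_1\ll\gamma/p$.

\section{Application}\label{sec:application}

\subsection{Model and control variates}
Consider logistic regression with responses $y_k\in\{0,1\}$ and covariates $x_k\in\mathbb R^p$, not all zero, so that
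\[
\ell_k(\theta)=y_kx_k^\top\theta-\Lambda(x_k^\top\theta),\qquad\Lambda(z)=\log(1+e^z).
\]
The prior is $\mathrm N(0,vI)$. The control variate $q_k$ is the second order Taylor polynomial of $\ell_k$ at a point $\theta^\star$ \citep{BDH17}, and $a\ne0$ is a constant. With $v=10$, this is the setting of Experiment~1 in \citet{Q21}. Put $z_k^\star=x_k^\top\theta^\star$ and
\[
\Delta_k\coloneqq2(\sinh z_k^\star-z_k^\star)+v\,x_k^\top\sum_{l=1}^n(2y_l-1)x_l.
\]

\subsection{Failure of the central limit theorem}

\begin{cor}\label{cor:logistic}
In this model $Z<\infty$, and the following hold for all $m,\lambda,G,a$ and every proposal.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\sigma^2(\psi)=\infty$ if $\psi$ is the indicator of a bounded set of positive volume. Also, $\sigma^2(\theta_j^2)=\infty$ if $x_{kj}\ne0$ for some $k$.
\item $\sigma^2(\theta_j)=\infty$ if $x_{kj}\Delta_k\neq0$ for some $k$. In particular, this holds for the intercept whenever $\theta^\star$ is the posterior mode and $\theta^\star\ne0$.
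\item From any initial state, the total variation distance to $\ov\pi$ after $N$ iterations is at least $N^{-C/\log\log N}$ for all large $N$, where $C$ depends on the model and the tuning.
\end{enumerate}
For a Gaussian random walk proposal, $\sqrt N(\wh\E_\pi[\psi]-\E_\pi[\psi])$ is not tight for any of the functions in \emph{(i)} and \emph{(ii)}.
\end{cor}

The cause is that the residuals grow quadratically. A block then holds $j$ or more batches with probability at least $e^{-Cj}$ under $\ov\pi$, but such a block is proposed with probability at most $t^j/j!$. These states can have extremely small mass, so the corollary is compatible with the accurate finite runs reported by \citet{Q21}.

\subsection{Truncated control variates}

\begin{cor}\label{cor:repair}
Let $\Theta_0$ be a bounded measurable set, and redefine $q_k(\theta)=\ell_k(\theta)$ for $\theta\notin\Theta_0$. With a Gaussian random walk proposal and any tuning, the CLT in \eqref{eq:clt} holds for all $\psi\in L^{2+\delta}(\pi)$, $\delta>0$.
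\end{cor}

The modified algorithm reads the full data only when $\theta'\notin\Theta_0$. The stationary probability of this event tends to zero as $\Theta_0$ increases to $\mathbb R^p$.

\section{Conclusions}\label{sec:conclusions}

We have bounded the asymptotic variance of the signed block PMMH algorithm from both sides, without idealizing the proposal or the noise. The bounds give checkable conditions for the CLT and show that it fails in a standard application unless the control variates are modified. They also determine the order of the optimal tuning in any dimension.

Some questions remain. The constants are not optimized, so Theorem~\ref{thm:tuning} gives orders of magnitude rather than numerical settings. That theorem assumes bounded residuals, and the tuning that attains its upper bound makes the estimator positive. Theorem~\ref{thm:upper} also covers heavier tailed residuals and negative estimates, but we have not proved a matching tuning result for them. Finally, Theorem~\ref{thm:clt} leaves open the case of exactly linear growth.

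\newpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\textsc{Supplement}\end{center}

Section~\ref{app:properties} records basic properties of the estimator and the chain. Section~\ref{app:bounds} proves the variance bounds, and Section~\ref{app:consequences} proves their consequences.

\section{Properties of the estimator and the algorithm}\label{app:properties}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Conditioning on the number of batches gives
\begin{equation}\label{eq:pgf}
\E\Big[\prod_{\omega\in U_1}F(\omega)\Big]=\exp(t\mu[F-1]).
\end{equation}
Taking $F=f$ and $F=ff'/w$ proves (i). The identity $|A|-A=2\max(-A,0)$ gives the formula for $|\Phi_{A_\theta}|$. Hence $\E|W|=e^{2\kappa}$, while $\E[W]=1$. This proves (ii) and the first two claims in (iii). Finally, $\E[\Phi_w\prod_{\omega\in U_1}F(\omega)]=\exp(t\mu[w(F-1)])$, which is the generating functional of a Poisson process with intensity $tw\mu$.
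\end{proof}

\subsection{The variational formula}
Let $\varphi(\theta,\theta')$ be the density of $\pi(d\theta)q_\Theta(\theta;d\theta')$ with respect to a symmetric measure $\nu$ on $\Theta^2$. The measure $\pi(d\theta)K(\theta;d\theta')$ has the symmetric density $\varphi(\theta,\theta')\wedge\varphi(\theta',\theta)$. The Dirichlet form of the signed block PMMH chain is
\begin{equation}\label{eq:dirichlet}
\begin{split}
\ov\cE(g)=\frac1{2ZG}\sum_{i=1}^G\int\E\Big[&\min\big\{\varphi(\theta,\theta')|W(\theta,U)|,\ \varphi(\theta',\theta)|W(\theta',U^i)|\big\}\\
&\times\{g(\theta,U)-g(\theta',U^i)\}^2\Big]\,d\nu.
\end{split}
\end{equation}
Define the signed average
\[
Tg(\theta)\coloneqq\E[W(\theta,U)g(\theta,U)],
\]
so that $Z\E_{\ov\pi}[S\psi_0g]=\E_\pi[\psi_0Tg]$. If $\varrho$ is the spectral measure of $S\psi_0$, then $\sigma^2(\psi)=Z^2\int\frac{1+x}{1-x}\varrho(dx)$ and $\Sigma(\psi)=Z^2\int\frac2{1-x}\varrho(dx)$. The usual variational expression for the last integral \citep{KV86} gives
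\begin{equation}\label{eq:variational}
\Sigma(\psi)=2\sup_{g\in L^2(\ov\pi)}\frac{\E_\pi[\psi_0Tg]^2}{\ov\cE(g)}.
\end{equation}
The numerator and denominator are continuous on $L^2(\ov\pi)$, so the supremum may be restricted to bounded $g$.

\subsection{Random walk proposals}\label{app:rw}
Suppose that $m_0I\preceq-\nabla^2\log\pi\preceq L_0I$ with $m_0>0$, and that the proposal increment is $\zeta\sim\mathrm N(0,\tau I)$. We use four facts.

First, Theorem~1 of \citet{ALPW24} gives
\begin{equation}\label{eq:gap}
\cE_\MH(\phi)\ge10^{-4}\,m_0\tau e^{-2L_0p\tau}\,\V_\pi[\phi],\qquad\phi\in L^2(\pi).
\end{equation}

Second, $\pi(\theta+\zeta)/\pi(\theta)\ge e^{-L_0|\zeta|^2/2}$ when $\zeta^\top\nabla\log\pi(\theta)\ge0$. By symmetry and Jensen's inequality,
\begin{equation}\label{eq:accept}
K(\theta;\mathbb R^p)\ge\alpha_0\coloneqq\tfrac12e^{-L_0p\tau/2}.
\end{equation}

Third, the signed block chain is irreducible and aperiodic if $\underline A>0$ almost everywhere. Indeed, almost every proposal is then accepted with positive probability, and in any $j\ge G$ steps the chain can replace $\theta$ and all the blocks. Thus $\ov\pi$ is absolutely continuous with respect to the $j$-step law.

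Fourth, the signed block kernel is a positive operator, by the standard argument of \citet{Bax05}. The joint proposal $Q$ is positive on $L^2(d\theta\otimes p_U)$, being the tensor product of a Gaussian convolution and an average of projections. If $\varpi$ is the density of $\ov\pi$, then the accepted moves contribute $\int_0^\infty\langle g1_{\varpi>x},Q(g1_{\varpi>x})\rangle\,dx\ge0$ to the quadratic form of the kernel. The rejected moves also contribute a non-negative term. Hence $\varrho$ is supported on $[0,1]$, and
\begin{equation}\label{eq:positive}
\Sigma(\psi)/2\le\sigma^2(\psi)\le\Sigma(\psi).
\end{equation}

\section{Proofs of the variance bounds}\label{app:bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}
In this subsection $C$ is an absolute constant that may change between lines. By \eqref{eq:variational}, it is enough to bound $\cE_\cM(Tg)$ by a multiple of $\ov\cE(g)$. We compare $Tg(\theta)$ with $Tg(\theta')$ through an intermediate Poisson law for the blocks. For $(\theta,\theta')\in\cM$, define
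\[
I_\theta\coloneqq\{\omega:|A_\theta(\omega)-1|>\tfrac12\},\qquad
b=b_{\theta\theta'}\coloneqq\tfrac12(A_\theta+A_{\theta'})\,1_{\Omega\setminus(I_\theta\cup I_{\theta'})}.
\]
The function $b$ is symmetric in $(\theta,\theta')$ and satisfies $0\le b\le2|A_\theta|$. For $w\ge0$ put $\chi(f\mid w)=\mu[(f-w)^2/w]$. If this is finite, then $f$ vanishes wherever $w$ does, and Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:chi}
\E[\Phi_f^2/\Phi_w]=e^{t\chi(f\mid w)}.
\end{equation}

\begin{lemma}\label{lem:bridge}
Let $(\theta,\theta')\in\cM$, $\vartheta\in\cN_\theta\cup\{\theta\}$ and $f\in\{A_\theta,b\}$. Then
\[
\lambda\chi(f\mid|A_\vartheta|)\le C\xi\qquad\text{and}\qquad t\chi(f\mid1)\le C\xi.
\]
\end{lemma}

\begin{proof}
The second bound in Assumption~\ref{ass:main}(iii) also holds for $\vartheta=\theta$, because $|A|\le2(A-1)^2$ and $|A-1|>1/2$ when $|A|<1/2$. Put $w=|A_\vartheta|$, let $D$ be the pointwise maximum of $|A_\theta-1|$, $|A_{\theta'}-1|$ and $|A_\vartheta-1|$, and let $I=\{D>1/2\}$. Then $\lambda\mu[D^2;I]\le3\beta$. We split $\Omega$ into three sets.
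\begin{itemize}
\item Outside $I$, we have $w=A_\vartheta\ge1/2$ and $|f-w|\le\frac12|A_{\theta'}-A_\theta|+|A_\vartheta-A_\theta|$.
\item On $I\cap\{w\ge1/2\}$, we have $|f-1|\le2D$ and $|w-1|\le D$, so $(f-w)^2/w\le18D^2$.
\item On $\{w<1/2\}\subset I$, we have $(f-w)^2/w\le2f^2/w+2w\le8A_\theta^2/w+4D^2$.
\end{itemize}
Therefore $\lambda\chi(f\mid w)\le\frac92h+54\beta+16\beta$. For the second claim, $\lambda\mu(I_\theta\cup I_{\theta'})\le8\beta$, so $\lambda\mu[(f-1)^2]\le s+8\beta$ by convexity. Now divide by $G$.
\end{proof}

The next lemma transfers the eigenvalue bound in Assumption~\ref{ass:main}(ii) from a batch to a block.

\begin{lemma}\label{lem:block}
Suppose that $\cM_\theta$ is non-empty. For every bounded function $Y$ of one block,
\[
\int_{\cM_\theta}K(\theta;d\theta')\,\E\big[(\Phi_{A_\theta}-\Phi_{b_{\theta\theta'}})Y\big]^2\le Ce^{C\xi}\,\frac{\eta+\ov\alpha\beta}{G}\,\E\big[(1\wedge\Phi_{|A_\theta|})Y^2\big].
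\]
\end{lemma}

\begin{proof}
It suffices to prove the inequality with $\E[\Phi_wY^2]$ on the right, for both $w=1$ and $w=|A_\theta|$. Indeed, $\Phi_1=1$, and we can then apply the first version to $Y1\{\Phi_{|A_\theta|}>1\}$ and the second to $Y1\{\Phi_{|A_\theta|}\le1\}$.

Fix such a $w$. Let $\cH$ be the space of functions on $\Omega$ that vanish wherever $w$ does, with inner product $\langle f,f'\rangle=t\mu[ff'/w]$. It contains $A_\theta$, $b$ and $w$. All integrals below are over $\theta'\in\cM_\theta$ with respect to $K(\theta;\cdot)$.

\emph{Step 1: one batch.} Write $\delta=A_\theta-b=\delta_1+\delta_2$, where $\delta_1=\frac12(A_\theta-A_{\theta'})1_{\Omega\setminus I_\theta}$. For $z\in\cH$, apply Assumption~\ref{ass:main}(ii) to $y=(z/w)1_{\Omega\setminus I_\theta}$. Since $w\ge1/2$ outside $I_\theta$, this gives
\[
\int\langle\delta_1,z\rangle^2\,dK\le\frac{\eta}{2G}\|z\|^2.
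\]
On $I_\theta$ we have $\delta_2=A_\theta$ and $\delta_2^2/w\le9(A_\theta-1)^2$. On $I_{\theta'}\setminus I_\theta$ we have $\delta_2=\frac12(A_\theta+A_{\theta'})$ and $\delta_2^2/w\le18(A_{\theta'}-1)^2$. Elsewhere $\delta_2=0$. Thus $\|\delta_2\|^2\le27\beta/G$, and
\begin{equation}\label{eq:bessel}
\int\langle\delta,z\rangle^2\,dK\le\epsilon\|z\|^2,\qquad\epsilon\coloneqq\frac{\eta+54\ov\alpha\beta}{G}.
\end{equation}

\emph{Step 2: expansion in tensors.} For $z\in\cH$, let $\mathrm{Exp}(z)=(z^{\otimes k}/\sqrt{k!})_{k\ge0}\in\bigoplus_{k\ge0}\cH^{\otimes k}$. Lemma~\ref{lem:poisson}(i) says that $\langle\mathrm{Exp}(f-w),\mathrm{Exp}(f'-w)\rangle=\E[\Phi_f\Phi_{f'}/\Phi_w]$. By the Cauchy--Schwarz inequality, every finite linear combination satisfies
\[
\Big|\sum_lc_l\E[\Phi_{f_l}Y]\Big|\le\Big\|\sum_lc_l\mathrm{Exp}(f_l-w)\Big\|\,\E[\Phi_wY^2]^{1/2}.
\]
The Riesz representation theorem therefore provides $Y_k\in\cH^{\otimes k}$ such that
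\[
\E[\Phi_fY]=\sum_{k\ge0}\frac{\langle(f-w)^{\otimes k},Y_k\rangle}{\sqrt{k!}}\quad(f\in\cH),\qquad\sum_{k\ge0}\|Y_k\|^2\le\E[\Phi_wY^2].
\]

\emph{Step 3: telescoping.} Put $z_0=A_\theta-w$ and $z_1=b-w$. By Lemma~\ref{lem:bridge}, both have norm at most $\rho\coloneqq\sqrt{C\xi}$. We have
\[
z_0^{\otimes k}-z_1^{\otimes k}=\sum_{l=1}^kz_1^{\otimes(l-1)}\otimes\delta\otimes z_0^{\otimes(k-l)}.
\]
The inner product of the $l$th term with $Y_k$ is at most $\rho^{k-1}\|Y_{k,l}(\delta)\|$ in absolute value, where $Y_{k,l}(\delta)\in\cH^{\otimes(k-1)}$ is the contraction of $Y_k$ with $\delta$ in position $l$. Applying \eqref{eq:bessel} to each coordinate of this contraction in an orthonormal basis gives $\int\|Y_{k,l}(\delta)\|^2dK\le\epsilon\|Y_k\|^2$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\int\E[(\Phi_{A_\theta}-\Phi_b)Y]^2\,dK\le\epsilon\Big(\sum_{k\ge1}\frac{k\rho^{k-1}}{\sqrt{k!}}\|Y_k\|\Big)^2\le\epsilon(1+\rho^2)e^{\rho^2}\,\E[\Phi_wY^2].\qedhere
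\]
\end{proof}

\begin{lemma}\label{lem:comparison}
If $Z<\infty$ and Assumption~\ref{ass:main} holds, then $\cE_\cM(Tg)\le ZR\,\ov\cE(g)$ for all bounded $g$.
\end{lemma}

\begin{proof}
Put $V_\theta(u)=\prod_j\Phi_{|A_\theta|}(u_j)$, and
\[
\cD(\theta,\theta')\coloneqq\frac1G\sum_{i=1}^G\E\Big[\{V_\theta(U)\wedge V_{\theta'}(U^i)\}\{g(\theta,U)-g(\theta',U^i)\}^2\Big].
\]
Lemma~\ref{lem:poisson}(ii) gives $V_\theta\le|W(\theta,\cdot)|$. Since $\min(xy,x'y')\ge(x\wedge x')(y\wedge y')$ for non-negative numbers, \eqref{eq:dirichlet} gives
\begin{equation}\label{eq:D}
\iint\pi(d\theta)K(\theta;d\theta')\cD(\theta,\theta')\le2Z\ov\cE(g).
\end{equation}
For $(\theta,\theta')\in\cM$ let $B=\prod_j\Phi_b(U_j)$. By the symmetry of $b$,
\begin{equation}\label{eq:split}
Tg(\theta)-Tg(\theta')=X_0(\theta,\theta')+X(\theta,\theta')-X(\theta',\theta),
\end{equation}
where
\[
X_0(\theta,\theta')=\E[B\{g(\theta,U)-g(\theta',U)\}],\qquad X(\theta,\theta')=\E[\{W(\theta,U)-B\}g(\theta,U)].
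\]

\emph{Step 1: the term $X_0$.} Fix $i$ and put $Q=B\,\Phi_b(U_i^*)$, $V=V_\theta(U)$ and $V'=V_{\theta'}(U^i)$. These variables are non-negative with mean one, and $X_0=\E[Q\{g(\theta,U)-g(\theta',U^i)\}]$. By \eqref{eq:chi} and Lemma~\ref{lem:bridge},
\[
\E[Q^2/V]=\exp\{\lambda\chi(b\mid|A_\theta|)+t\chi(b\mid1)\}\le e^{C\xi}.
\]
It follows that
\[
\E\big[Q|Q/V-1|\big]\le\E[Q^2/V]^{1/2}\big(\E[Q^2/V]-1\big)^{1/2}\le Ce^{C\xi}\sqrt\xi.
\]
The same bound holds for $V'$, because $(\theta',\theta)\in\cM$. Moreover,
\[
Q^2/(V\wedge V')\le Q+Q|Q/V-1|+Q|Q/V'-1|.
\]
Apply the Cauchy--Schwarz inequality with weight $V\wedge V'$ and average over $i$. This yields
\begin{equation}\label{eq:X0}
X_0(\theta,\theta')^2\le R_0\,\cD(\theta,\theta'),\qquad R_0=1+Ce^{C\xi}\sqrt\xi.
\end{equation}

\emph{Step 2: the term $X$.} Fix $\theta$ with $\cM_\theta$ non-empty, and fix $\vartheta\in\cN_\theta$. Write
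\[
V_j=\Phi_{|A_\theta|}(U_j),\quad\wt V_j=\Phi_{|A_\vartheta|}(U_j),\quad\wt V_i^*=\Phi_{|A_\vartheta|}(U_i^*),\quad
\Pi_i=\prod_{j<i}\Phi_b(U_j)\prod_{j>i}\Phi_{A_\theta}(U_j),
\]
and let $V_{-i}$ and $\wt V_{-i}$ be the products over $j\ne i$. Put
\[
Y_i=g(\theta,U)-g(\vartheta,U^i),\qquad F_i=\E\big[(\Phi_{A_\theta}-\Phi_b)(U_i)\,Y_i\bigm|U^i\big].
\]
Telescoping gives $W(\theta,U)-B=\sum_i\Pi_i\,(\Phi_{A_\theta}-\Phi_b)(U_i)$. The last factor has mean zero, $g(\vartheta,U^i)$ does not depend on $U_i$, and $\E[\wt V_i^*]=1$. Hence
\[
X(\theta,\theta')=\sum_{i=1}^G\E[\Pi_i\wt V_i^*F_i].
\]
Define the weight $J_i=(V_{-i}\wedge\wt V_{-i})(1\wedge\wt V_i^*)$, which is a function of $U^i$. By independence, \eqref{eq:chi} and Lemma~\ref{lem:bridge},
\[
\E\Big[\frac{\Pi_i^2(\wt V_i^*)^2}{J_i}\Big]\le\Big(\E\Big[\frac{\Pi_i^2}{V_{-i}}\Big]+\E\Big[\frac{\Pi_i^2}{\wt V_{-i}}\Big]\Big)\big(1+\E[(\wt V_i^*)^2]\big)\le2e^{C\xi}(1+e^{s/G}).
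\]
The Cauchy--Schwarz inequality now gives
\[
X(\theta,\theta')^2\le Ce^{C\xi}G\sum_{i=1}^G\E[J_iF_i^2].
\]
Neither $J_i$ nor $Y_i$ depends on $\theta'$. We may therefore integrate over $\theta'$ and apply Lemma~\ref{lem:block} conditionally on $U^i$, to obtain
\[
\int_{\cM_\theta}K(\theta;d\theta')X(\theta,\theta')^2\le Ce^{C\xi}(\eta+\ov\alpha\beta)\sum_{i=1}^G\E[J_i(1\wedge V_i)Y_i^2].
\]
The product $J_i(1\wedge V_i)$ is at most $V_{-i}V_i=V_\theta(U)$, and also at most $\wt V_{-i}\wt V_i^*=V_\vartheta(U^i)$. The last sum is thus at most $G\cD(\theta,\vartheta)$. Averaging over $\vartheta\in\cN_\theta$ with respect to $K(\theta;\cdot)$ gives
\begin{equation}\label{eq:X}
\int_{\cM_\theta}K(\theta;d\theta')X(\theta,\theta')^2\le R_1\int K(\theta;d\vartheta)\cD(\theta,\vartheta),\qquad R_1=Ce^{C\xi}\frac{G(\eta+\ov\alpha\beta)}c.
\end{equation}

\emph{Step 3: conclusion.} The restriction of $\pi(d\theta)K(\theta;d\theta')$ to $\cM$ is symmetric. Apply the triangle inequality in its $L^2$ space to \eqref{eq:split}, and use \eqref{eq:X0}, \eqref{eq:X} and \eqref{eq:D}. This gives $\cE_\cM(Tg)\le Z(\sqrt{R_0}+2\sqrt{R_1})^2\,\ov\cE(g)$, which is the claim for a suitable $C$ in \eqref{eq:upper}.
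\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\Sigma_\cM(\psi)<\infty$. Let $g$ be bounded. Then $\psi_0Tg\in L^1(\pi)$, because $|Tg|\le\|g\|_\infty e^{2\kappa}$. Truncating $Tg$ at the levels $\pm r$ does not increase $\cE_\cM$. Letting $r\to\infty$ in the definition of $\Sigma_\cM$, and using Lemma~\ref{lem:comparison}, we get
\[
2\E_\pi[\psi_0Tg]^2\le\Sigma_\cM(\psi)\cE_\cM(Tg)\le ZR\,\Sigma_\cM(\psi)\,\ov\cE(g).
\]
Now \eqref{eq:upper} follows from \eqref{eq:variational}.

Under the additional hypothesis, $\kappa\le\beta$ everywhere, since $-A\le(A-1)^2$ for $A<0$. Hence $1\le Z\le e^{2\beta}$, and $\pi$ and $\ov\pi$ have the same square integrable functions of $\theta$. For $g(\theta,u)=\phi(\theta)$ we have $Tg=\phi$. The expectation of a minimum is at most the minimum of the expectations, so \eqref{eq:dirichlet} gives $\ov\cE(g)\le e^{2\beta}\cE_\MH(\phi)$. This proves the lower bound.
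\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Part (i). Take $g(\theta,u)=\psi_0(\theta)$ in \eqref{eq:variational}, so that $\E_\pi[\psi_0Tg]=\V_\pi[\psi]$. Let $x$ and $x'$ be the $\nu$-densities of $\ov\pi(d\theta)q_\Theta(\theta;d\theta')$ at $(\theta,\theta')$ and $(\theta',\theta)$. With $V=V_\theta(U)$ and $V'=V_{\theta'}(U^i)$ as above, the minimum in \eqref{eq:dirichlet} divided by $Z$ is
\[
\min(xV,x'V')\le\tfrac12(x+x')\sqrt{VV'}.
\]
Each of the $G-1$ shared blocks contributes a factor of at most one to $\E\sqrt{VV'}$. By \eqref{eq:pgf}, $\E\sqrt{\Phi_w}=\exp(-\frac t2\mu[(\sqrt w-1)^2])$, so $U_i$ and $U_i^*$ each contribute at most $e^{-H/(2G)}$. Therefore
\[
\ov\cE(g)\le\tfrac12e^{-H/G}\iint\ov\pi(d\theta)q_\Theta(\theta;d\theta')\{\psi(\theta)-\psi(\theta')\}^2,
\]
and the claim follows.

Part (ii). Let $P_j(u_i)$ be the $j$th derivative of $x\mapsto\Phi_{1+xy}(u_i)$ at $x=0$. It is bounded by a constant times $(1+|u_i|)^j$, where $|u_i|$ is the number of batches. Differentiating Lemma~\ref{lem:poisson}(i) with $w=1$ gives
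\[
\E[\Phi_{A_\theta}P_j]=t^j\mu[y(A_\theta-1)]^j,\qquad\E[P_j^2]=j!\,t^j.
\]
The differentiation is valid because $|U_i|$ has all exponential moments. Take $g(\theta,u)=\sum_iP_j(u_i)$, which is in $L^2(\ov\pi)$ by Lemma~\ref{lem:poisson}(iii) and the moment hypothesis. Then $Tg=Gt^j\mu[y(A_\theta-1)]^j$.

An accepted move changes $g$ by $P_j(\text{new block})-P_j(\text{old block})$. In stationarity, the joint law of the old and new blocks on the event of acceptance is symmetric, by reversibility. Its second marginal is dominated by the law of a proposed block, and hence so is its first. Thus $\ov\cE(g)\le2\E[P_j^2]=2j!\,t^j$. Substitution in \eqref{eq:variational} completes the proof.
\end{proof}

\section{Proofs of the consequences}\label{app:consequences}

\subsection{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Part (i). After a linear change of coordinates, the proposal increment is $\mathrm N(0,\tau I)$. The posterior has sub-Gaussian tails, and $\kappa$ is locally bounded and $o(|\theta|)$. Hence $Z<\infty$ and, by H\"older's inequality, $\psi\in L^2(\ov\pi)$. The chain is irreducible and aperiodic by Section~\ref{app:rw}. It remains to show that $\Sigma(\psi)<\infty$.

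For small $\delta_0$ the set $\{\underline A<\delta_0\}$ is bounded, and its volume tends to zero with $\delta_0$. The proposal density is bounded. By \eqref{eq:accept}, we can thus choose $\delta_0$ and $r_0$ such that
\[
\cN_\theta=\{\vartheta:|\vartheta-\theta|\le r_0,\ \underline A(\vartheta)\ge\delta_0\}
\]
satisfies $K(\theta;\cN_\theta)\ge\alpha_0/2$ for all $\theta$. Let $\cM(r)$ be the set of moves with both endpoints in $\{|\theta|\le r\}$. The supremum of $|A_\vartheta(\omega)|$ over $\omega$ and $|\vartheta|\le r+r_0$ is $o(r)$. So Assumption~\ref{ass:main} holds for $\cM(r)$ with $c=\alpha_0/2$, $\ov\alpha=1$, and $s,h,\eta,\beta=o(r^2)$. Lemma~\ref{lem:comparison} gives
\[
\cE_{\cM(r)}(Tg)\le e^{o(r^2)}\,\ov\cE(g),
\]
uniformly over bounded $g$. Fix $\epsilon>0$, multiply by $e^{-\epsilon(r-1)^2}$, and sum over $r=1,2,\dots$. We obtain
\begin{equation}\label{eq:weighted}
\iint\pi(d\theta)K(\theta;d\theta')\,e^{-\epsilon(|\theta|\vee|\theta'|)^2}\{Tg(\theta)-Tg(\theta')\}^2\le C_\epsilon\,\ov\cE(g).
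\end{equation}

Let $\wt\pi\propto\pi e^{-2\epsilon|\theta|^2}$. Since $(|\theta|\vee|\theta'|)^2\le2(|\theta|\wedge|\theta'|)^2+2|\theta-\theta'|^2$, there is $c_\epsilon>0$ such that
\[
\{\pi(\theta)\wedge\pi(\theta')\}\,e^{-\epsilon(|\theta|\vee|\theta'|)^2}\ge c_\epsilon\{\wt\pi(\theta)\wedge\wt\pi(\theta')\}\,e^{-2\epsilon|\theta-\theta'|^2}.
\]
Hence the left side of \eqref{eq:weighted} dominates a multiple of the Dirichlet form of a Gaussian random walk MH chain for $\wt\pi$. Applying \eqref{eq:gap} to $\wt\pi$ and to $Tg\in L^2(\wt\pi)$ gives $\V_{\wt\pi}[Tg]\le C'_\epsilon\,\ov\cE(g)$. Because $\E_\pi[\psi_0]=0$,
\[
\E_\pi[\psi_0Tg]^2=\E_\pi\big[\psi_0(Tg-\E_{\wt\pi}[Tg])\big]^2\le\E_\pi[\psi_0^2\,\pi/\wt\pi]\;C'_\epsilon\,\ov\cE(g).
\]
For small $\epsilon$ the expectation on the right is finite, by H\"older's inequality. Thus $\Sigma(\psi)<\infty$ by \eqref{eq:variational}.

Part (ii). Suppose that $\Sigma(\psi)<\infty$. In Theorem~\ref{thm:lower}(ii), let $y$ be $n^{m/2}$ times the indicator of the batch $(k,\dots,k)$. Then $\mu[y(A_\theta-1)]$ is a fixed positive multiple of $D=nd_k-a-\lambda$. Hence there is a constant $C$ with $|\E_\pi[\psi_0D^j]|\le C^j\sqrt{j!}$ for all $j\ge1$. On $\{|d_k|\le r\}$ we have $|D|\le r'\coloneqq nr+|a+\lambda|$. For even $j$, conditioning on $d_k$ gives
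\[
\E_\pi[\psi_0D^j]\ge\delta\,\E_\pi[D^j]-(r')^j(\delta+\E_\pi|\psi_0|).
\]
Since $\sqrt{(2l)!}\le2^ll!$, there is a constant $C'$ with $\E_\pi[D^{2l}]\le(C')^l\,l!$ for all $l\ge1$. Then $\E_\pi[\exp(\epsilon D^2)]<\infty$ for small $\epsilon$, which contradicts the hypothesis on $d_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tuning}}
\begin{proof}
Let $\zeta\sim\mathrm N(0,I/p)$ and $\cM=\{0<|\theta-\theta'|\le r\}$ with $r>1$. Chebyshev's inequality gives $\Pr(|\zeta|>r)\le2/\{p(r^2-1)^2\}$, and
\[
\cE_\MH(\phi)-\cE_\cM(\phi)\le2\Pr(|\zeta|>r)\V_\pi[\phi].
\]
By \eqref{eq:gap} and \eqref{eq:accept}, we can fix $r$, depending only on $C_0$, such that
\begin{equation}\label{eq:restricted}
\Sigma_\cM(\psi)\lesssim p\V_\pi[\psi],\qquad K(\theta;\cM_\theta)\gtrsim1.
\end{equation}
Given $\lambda_0\ge\max(2C_0\sqrt\gamma,\gamma_1)$, choose
\[
m=1,\qquad G=\lceil\gamma/\lambda_0\rceil,\qquad\lambda=G\lceil\lambda_0/G\rceil.
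\]
Then $G\le\lambda_0\le\lambda\le2\lambda_0$ and $|A_\theta-1|\le1/2$. For any $\cN_\theta\subset\cM_\theta\cup\{\theta\}$, Assumption~\ref{ass:main}(i) holds with
\[
\beta=0,\qquad s=C_0^2\gamma/\lambda\le C_0^2G,\qquad h=r^2\gamma_1/\lambda\le r^2.
\]
Thus $Z=1$, $\xi\lesssim1$, and the second condition in Assumption~\ref{ass:main}(iii) is vacuous.

Part (i). Take $\lambda_0=2C_0\sqrt{\gamma(1+\gamma_1/p)}$, which is at least $\gamma_1$ because $\gamma_1\le\gamma/p$. Take $\cN_\theta=\cM_\theta$, so that $c\gtrsim1$. To bound $\eta$, let $\ave y_k^2=1$ and $F=\ave y_k\varepsilon_k$. Then $|\nabla F|\le\sqrt{\gamma_1}$ and $|\triangle F|\le\sqrt{C_0p\gamma_1}$. The Gaussian Poincar\'e inequality and It\^o's formula give
\[
\V_\zeta[F(\theta+\zeta)]\le\frac{\gamma_1}p,\qquad\big|\E_\zeta[F(\theta+\zeta)]-F(\theta)\big|\le\frac{\sup|\triangle F|}{2p}\le\frac12\sqrt{\frac{C_0\gamma_1}p}.
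\]
Since $\mu[(A_{\theta'}-A_\theta)y]=\{F(\theta')-F(\theta)\}/\lambda$, we may take $\eta\lesssim\gamma_1/(p\lambda)$. Therefore
\[
G\eta\lesssim\frac{\gamma\gamma_1}{p\lambda_0^2}+\frac{\gamma_1}{p\lambda_0}\lesssim1.
\]
Theorem~\ref{thm:upper} and \eqref{eq:restricted} give $\sigma^2(\psi)\le\Sigma(\psi)\lesssim p\V_\pi[\psi]$, and so $\CT(\psi)\lesssim p\lambda_0$.

Part (ii). Now let $(m,\lambda,G)$ be arbitrary. The function $A$ is bounded, so Theorem~\ref{thm:lower} applies to $\psi=\theta_1$. The Cram\'er--Rao and Brascamp--Lieb inequalities give $1/C_0\le\V_\pi[\theta_1]\le1$. By \eqref{eq:positive}, $\CT(\theta_1)\gtrsim m\lambda\Sigma(\theta_1)$.

Put $\ov\varepsilon=\lambda(A_\theta-1)$. Under $\mu$ it is the mean of $m$ independent centred terms. Theorem~\ref{thm:lower}(ii) with $j=1$, optimized over $y$, gives
\[
m\lambda\Sigma(\theta_1)\ge mG\,\mu\big[\Cov_\pi(\theta_1,\ov\varepsilon)^2\big]=G\ave\Cov_\pi(\theta_1,\varepsilon_k)^2\gtrsim G\gamma_1.
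\]
The denominator in Theorem~\ref{thm:lower}(i) equals $1/p$, so $m\lambda\Sigma(\theta_1)\gtrsim pm\lambda\,e^{H/G}\ge pm\lambda$.

To bound $H$, note that $\mu[\ov\varepsilon^2]\ge\gamma/m$ and $\mu[\ov\varepsilon^4]\le3C_0^4\gamma^2/m^2$. By H\"older's inequality,
\[
\mu[\max(\ov\varepsilon,0)]=\tfrac12\mu[|\ov\varepsilon|]\ge\tfrac12\mu[\ov\varepsilon^2]^{3/2}\mu[\ov\varepsilon^4]^{-1/2}\gtrsim\sqrt{\gamma/m}.
\]
The function $(\sqrt{1+x}-1)^2$ is convex and increasing on $[0,\infty)$, and is at least $\min(x,x^2)/6$. Jensen's inequality applied to $\max(\ov\varepsilon,0)/\lambda$ gives
\[
H\gtrsim\min\big\{\gamma/(m\lambda),\sqrt{\gamma/m}\big\}.
\]
If the first term is the smaller, use $e^{H/G}\ge H/G$. Otherwise use $e^{H/G}\ge H^2/(2G^2)$ and $G\le\lambda$. In both cases $e^{H/G}\gtrsim\gamma/(m\lambda G)$, so $m\lambda\Sigma(\theta_1)\gtrsim p\gamma/G$. This proves the first inequality. The second follows by averaging the inequalities $pm\lambda+p\gamma/G\ge2p\sqrt\gamma$ and $p\gamma/G+G\gamma_1\ge2\sqrt{p\gamma\gamma_1}$.

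Part (iii). Take $\lambda_0=2C_0\sqrt\gamma+\gamma_1$, $\cN_\theta=\{\theta\}$ and $c=1/2$. For the modified proposal we may take $\ov\alpha=1/(G+1)$ and $\eta=\ov\alpha h$, so that $G\eta\le r^2$ and $R\lesssim1$. The modification divides $\cE_\cM$ by $G+1$. Hence $\sigma^2(\psi)\lesssim(G+1)p\V_\pi[\psi]$. Multiplying by the cost $2\lambda/(G+1)$ gives $\CT(\psi)\lesssim p\lambda_0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:application}}
\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
Fix $k$ with $x_k\ne0$. Write $x=x_k$, $z=x^\top\theta$, $z^\star=z_k^\star$ and $w=\Lambda''(z^\star)>0$. The residual is
\[
d_k=\tfrac w2(z-z^\star)^2+\Lambda'(z^\star)(z-z^\star)+\Lambda(z^\star)-\Lambda(z).
\]
Since $\Lambda(z)=\max(z,0)+O(1)$, completing the square gives
\begin{equation}\label{eq:residual}
d_k=\tfrac w2(z-z_\pm)^2+O(1)\quad\text{as }z\to\pm\infty,\qquad z_\pm=z^\star\pm(1+e^{\mp z^\star}).
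\end{equation}
All residuals are therefore bounded below, so $\kappa$ is bounded. Thus $Z<\infty$, and $\ov\pi$ has all polynomial moments.

Write $\theta=zx/|x|^2+\theta_\perp$. The log-likelihood is Lipschitz, and $\ell_l(\theta)=-\Lambda(-(2y_l-1)x_l^\top\theta)$. Integrating out $\theta_\perp$ shows that the posterior density of $z$ is
\begin{equation}\label{eq:marginal}
\exp\Big(-\frac{z^2}{2v|x|^2}-c_\pm|z|+O(1)\Big)\quad\text{as }z\to\pm\infty,
\end{equation}
where $c_\pm=|x|^{-2}\sum_l\max\{\mp(2y_l-1)x_l^\top x,0\}$. By \eqref{eq:residual} and \eqref{eq:marginal}, $\E_\pi[\exp(\epsilon d_k^2)]=\infty$ for all $\epsilon>0$. Hence the hypotheses of Theorem~\ref{thm:clt}(ii) on the model hold. Integration by parts gives $\E_\pi[\theta_\perp\mid z]=v\E_\pi[\nabla_\perp\ell\mid z]$, which is bounded. Thus
\begin{equation}\label{eq:condmean}
\E_\pi[\theta_j\mid z]=z\,x_{kj}/|x|^2+O(1).
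\end{equation}

Part (i). If $\psi$ is the indicator of a bounded set of positive volume, then $-\psi_0$ is a positive constant on $\{|d_k|>r\}$ for large $r$. Theorem~\ref{thm:clt}(ii) applies to $-\psi$. If $x_{kj}\ne0$, then \eqref{eq:condmean} shows that $\E_\pi[\theta_j^2\mid z]\to\infty$ as $|z|\to\infty$, so the theorem applies to $\theta_j^2$.

Part (ii). For large $\rho$, the equation $d_k=w\rho^2/2$ has exactly two roots, $z=z_\pm\pm\rho+O(1/\rho)$. At both, the absolute derivative of $d_k$ in $z$ is asymptotic to $w\rho$. By \eqref{eq:marginal}, the conditional log odds of the positive root, given $d_k=w\rho^2/2$, are
\[
-\rho\Big(\frac{z_++z_-}{v|x|^2}+c_+-c_-\Big)+O(1)=\frac{\rho\,\Delta_k}{v|x|^2}+O(1).
\]
Here we used $z_++z_-=2(z^\star-\sinh z^\star)$ and $c_+-c_-=-|x|^{-2}\sum_l(2y_l-1)x_l^\top x$. If $\Delta_k\ne0$, then the conditional probability of one of the roots tends to one. If also $x_{kj}\ne0$, then \eqref{eq:condmean} shows that $\E_\pi[\theta_j\mid d_k]$ tends either to $+\infty$ or to $-\infty$ as $d_k\to\infty$. Theorem~\ref{thm:clt}(ii) applies to $\theta_j$ or to $-\theta_j$.

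Now let $\theta^\star\ne0$ be the mode, so that $\theta^\star=v\sum_l\{y_l-\Lambda'(z_l^\star)\}x_l$. It lies in the span of the covariates, so some $z_l^\star$ is non-zero. Put $\wt x=\sum_l\tanh(z_l^\star/2)x_l$. The identity $2\Lambda'(z)-1=\tanh(z/2)$ gives $\sum_l(2y_l-1)x_l=2\theta^\star/v+\wt x$, and hence $\Delta_k=2\sinh z_k^\star+vx_k^\top\wt x$. Therefore
\[
\sum_k\tanh(z_k^\star/2)\Delta_k=2\sum_k\tanh(z_k^\star/2)\sinh z_k^\star+v|\wt x|^2>0.
\]
So some $\Delta_k$ is non-zero, and the intercept has $x_{kj}=1$ for every $k$.

Part (iii). By \eqref{eq:residual}, for each large integer $j$ there is a unit ball within distance $O(\sqrt j)$ of the origin on which $t\mu[|A_\theta|]\ge j$. This ball has $\ov\pi$-probability at least $e^{-Cj}$. A Poisson variable with mean at least $j$ is at least $j$ with probability at least $1/2$. By Lemma~\ref{lem:poisson}(iii), $\ov\pi(|u_1|\ge j)\ge\frac12e^{-Cj}$.

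If $j$ exceeds the initial size of the first block, then the chain can be in $\{|u_1|\ge j\}$ at time $N$ only if a block of at least that size has been proposed. This has probability at most $Nt^j/j!$. Take $j=\lceil2\log N/\log\log N\rceil$. Then $Nt^j/j!=N^{-1+o(1)}$, and the total variation distance is at least $\frac12e^{-Cj}-N^{-1+o(1)}$. This proves (iii).

Finally, each $\theta\mapsto A_\theta(\omega)$ is real analytic and equals $-a/\lambda\ne0$ at $\theta^\star$. Hence $\underline A>0$ almost everywhere. The random walk chain is irreducible and aperiodic by Section~\ref{app:rw}, and the last claim follows from \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
The Hessian of $-\log\pi$ lies between $I/v$ and $I/v+\frac14\sum_kx_kx_k^\top$. The modified residuals are bounded. On $\Theta_0$ we have $\underline A>0$ almost everywhere, as above, and outside $\Theta_0$ we have $\underline A=|a|/\lambda>0$. Theorem~\ref{thm:clt}(i) applies. Moreover, $\kappa$ is bounded uniformly in $\Theta_0$, so $\ov\pi\le C\pi$ with $C$ independent of $\Theta_0$. This justifies the statement after the corollary.
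\end{proof}

\end{document}
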